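# Bootstrap Inference for Quantile Treatment Effects in Matched-Pairs Experiments with Missing Matching Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies inference on quantile treatment effects (QTEs) in a matched-pairs experiment whose released data contain only $k$ of the $d$ covariates used for matching. The asymptotic variance of the QTE estimator then depends on variables that the analyst never sees. We show that a block gradient bootstrap nevertheless recovers the limit distribution, without pair identities, whenever $d-k<2s$. Here $s$ is the smoothness of the outcome distribution as a function of the released covariates. The bootstrap selects its own block size and remains valid when this condition fails. For $s\ge1$ the condition is sharp. If $d-k\ge 2s$, uniformly valid confidence intervals for the median effect must, in the worst case, be longer than the full-information interval. The best possible factor is $\sqrt2$ when pair identities are known and is infinite when they are not.

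## 1 Introduction

In a matched-pairs design (MPD), units with similar baseline covariates are paired and a coin flip decides which member of each pair is treated. Such designs are common in field experiments, and their randomization is often only partly documented (Bruhn and McKenzie, 2009). Matching lowers the variance of treatment effect estimators, but a later analyst benefits only if the reduction can be estimated from the released data.

Jiang, Liu, Phillips, and Zhang (2024), henceforth JLPZ, give two asymptotically exact bootstraps for QTEs under MPDs. Their gradient bootstrap uses the pair identities and orders the pairs by the matching covariates. Their inverse propensity score weighted (IPW) bootstrap dispenses with pair identities and runs a sieve regression on the matching covariates. Both use the entire covariate vector. This paper asks how many matching covariates can be missing before exact inference is lost.

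One might expect the answer to be none, because the asymptotic variance is not determined by the distribution of a single released observation. However, matching on a hidden covariate leaves a trace in the sample. Consider a small cube in the space of released covariates. If the cube is wider than a typical match, most of its units are paired with each other. It is then a small copy of the whole experiment, and its score total has the reduced variance that matching produces.

Our first result turns this observation into a bootstrap. With $2n$ units matched on $d$ covariates, the side $h$ of the cube must be large relative to $n^{-1/d}$. It must also be small enough that the error from removing the conditional mean, of order $nh^{k+s}$, is dominated by the noise, of order $(nh^k)^{1/2}$. Both requirements can be met when $d-k<2s$. A wrong block size can only inflate the limiting variance, so we select the size that minimizes the estimated variance.

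Our second result shows that no procedure improves on this threshold, even with knowledge of the pair identities and the matching algorithm. It also determines the worst-case cost beyond the threshold. Under Lipschitz smoothness, for example, one matching covariate can be lost at no cost and two cannot.

Several lines of research are related. Abadie and Imbens (2008) and Bai, Romano, and Shaikh (2022) estimate variances in paired experiments by comparing pairs with similar covariates. Fogarty (2018) and Bai et al. (2026) use covariates to reduce the bias of conservative design-based variance estimators. These methods take the pairs as known. Closest to our question, Hang et al. (2026) study i.i.d. pairs with lost links and no covariates, and show in a binary model that the within-pair dependence cannot be estimated consistently. Yap (2026) shows that heterogeneous means can defeat all quadratic variance estimators. Cytrynbaum (2026) studies how dimension limits the precision of a design, whereas we study whether that precision can be estimated.

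We also borrow several ideas. Estimating a variance from block totals goes back at least to Carlstein (1986), and perturbing a quantile score by cluster multipliers follows Hagemann (2017) and JLPZ. Hiding a change of variance in a random mean function is the lower-bound strategy of Wang et al. (2008). Our version uses signed mixture representations of finite exchangeable sequences, as in Jaynes (1986) and Kerns and Székely (2006).

Section 2 gives the setup and Section 3 the limit distribution of the estimator. Section 4 contains the two main theorems. Section 5 discusses implementation, and Section 6 concludes. All proofs are in the appendices.

## 2 Setup and Notation

Unit $i=1,\dots,2n$ has potential outcomes $Y_i(1),Y_i(0)$, treatment status $A_i$, and outcome $Y_i=Y_i(A_i)$. Its covariates are $X_i=(Z_i,W_i)\in[0,1]^k\times[0,1]^{d-k}$, where $1\le k\le d$. The experimenter matches on $X_i$, and the analyst observes $\{Y_i,A_i,Z_i\}_{i\le 2n}$. The pairing $\pi$ is an unordered collection of $n$ disjoint pairs $\{i,i'\}$. Knowing the pair identities means observing $\pi$ as well.

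Let $f_a$ and $q_a(\tau)$ be the density and the $\tau$th quantile of $Y(a)$. The QTE is $q(\tau)=q_1(\tau)-q_0(\tau)$, where $\tau$ ranges over a fixed finite grid $\mathcal G\subset(0,1)$. Define
$$
\psi_{a,\tau}(y)=\tau-1\{y\le q_a(\tau)\},\qquad m_{a,\tau}(x)=\mathbb E[\psi_{a,\tau}(Y(a))\mid X=x],\qquad \mu_{a,\tau}(z)=\mathbb E[m_{a,\tau}(X)\mid Z=z].
$$
We call $\mu_{a,\tau}$ the trend. Dropping $\tau$ means stacking over $\mathcal G$, and dropping $a$ means stacking $a=1$ above $a=0$. Fix $s>0$ and $L\ge1$.

**Assumption 1.**

(i) $\{Y_i(1),Y_i(0),X_i\}_{i\le 2n}$ is i.i.d.

(ii) $\pi$ is a function of $\{X_i\}_{i\le2n}$ and, possibly, an independent randomization. Independent fair coins then select the treated unit of each pair.

(iii) $\mathbb E\,n^{-1}\sum_{\{i,i'\}\in\pi}\|X_i-X_{i'}\|\le L\delta_n$, where $\delta_n=(\log n/n)^{1/d}$.

Any $2n$ points in $[0,1]^d$ have a matching of total length $O(n^{1-1/d})$ (Few, 1955). Hence optimal matching satisfies (iii) for large $L$.

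**Assumption 2.** For $a=0,1$ and $\tau\in\mathcal G$:

(i) The conditional density of $Y(a)$ given $X$ is bounded by $L$ and is $L$-Lipschitz in $y$. Also $f_a(q_a(\tau))\ge1/L$.

(ii) $m_{a,\tau}$ is $L$-Lipschitz on the support of $X$.

(iii) $Z$ has a density bounded by $L$, and $\mu_{a,\tau}$ has Hölder norm of order $s$ at most $L$ on $[0,1]^k$.

(iv) The variance $\Sigma(\tau,\tau)$ in (3.1) is at least $1/L$.

The Hölder norm bounds the derivatives up to order $\lceil s\rceil-1$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the highest ones. Thus $s=1$ is the Lipschitz case.

Let $\mathcal M_n(s,L)$ be the set of populations and designs satisfying both assumptions. All limits below hold along every sequence of models in $\mathcal M_n(s,L)$, and hence uniformly. We write $\lesssim$ for inequality up to a constant, $\succeq$ for the positive semidefinite order, and $\phi,\Phi$ for the standard normal density and distribution function. Fix $\alpha\in(0,1)$ and put $z_\alpha=\Phi^{-1}(1-\alpha/2)$.

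## 3 Estimation

Let $\hat F_a$ be the empirical distribution function in arm $a$. The estimator is $\hat q=\hat q_1-\hat q_0$, where $\hat q_a(\tau)=\hat F_a^{-1}(\tau)$. Define
$$
\Psi_i=\begin{pmatrix}A_i\psi_1(Y_i)\\(1-A_i)\psi_0(Y_i)\end{pmatrix},\qquad S_n=\frac1{\sqrt n}\sum_{i=1}^{2n}\Psi_i,\qquad \Omega=\Omega_\varepsilon+\tfrac12\mathbb E\,m(X)m(X)^\top,
$$
where $\Omega_\varepsilon$ is block diagonal with blocks $\mathbb E\,\mathrm{Var}(\psi_a(Y(a))\mid X)$. Let
$$
D=\big(\mathrm{diag}\{1/f_1(q_1(\tau))\},\ -\mathrm{diag}\{1/f_0(q_0(\tau))\}\big),\qquad \Sigma=D\Omega D^\top .
$$
The next lemma restates Theorem 3.1 of JLPZ on a grid, in the uniform form that we need.

**Lemma 3.1.** *Under Assumptions 1 and 2, the bounded Lipschitz distance between the law of $S_n$ and $\mathcal N(0,\Omega)$ tends to zero. For any random $T_n=O_p(1)$,*
$$
\sqrt n\,\big\{\hat F_a^{-1}(\tau+T_n/\sqrt n)-q_a(\tau)\big\}=\frac{S_{n,a,\tau}+T_n}{f_a(q_a(\tau))}+o_p(1).
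$$
*In particular, $\sqrt n(\hat q-q)=DS_n+o_p(1)$.*

Abbreviating $f_a(q_a(\tau))$ to $f_a$, the asymptotic variance is
$$
\Sigma(\tau,\tau)=\frac{\tau(1-\tau)}{f_1^2}+\frac{\tau(1-\tau)}{f_0^2}-\frac12\mathbb E\Big(\frac{m_{1,\tau}(X)}{f_1}+\frac{m_{0,\tau}(X)}{f_0}\Big)^2. \tag{3.1}
$$
An analyst who treats $Z$ as the whole matching vector replaces $m$ by $\mu$. This overstates the variance by $\frac12\mathbb E\,\mathrm{Var}(m_{1,\tau}/f_1+m_{0,\tau}/f_0\mid Z)$, a quantity that the law of $(Y_i,A_i,Z_i)$ does not determine.

## 4 Bootstrap Inference

### 4.1 Block Gradient Bootstrap

Fix a polynomial degree $p\ge0$. Let $\mathcal C_j$ be the partition of $[0,1]^k$ into cubes of side $2^{-j}$, and write $i\in C$ when $Z_i\in C$. We consider the levels
$$
\mathcal J_n=\{j\ge1:\ j\ge\log\log n,\ \ 2^{kj}\le n/\log n\}.
$$
Each level $j$ has a coarser companion $j'=j-\lceil\sqrt j\,\rceil$.

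Let $\hat\Psi_i$ be $\Psi_i$ with $\hat q_a$ in place of $q_a$. Within each cube of $\mathcal C_{j'}$, regress $\hat\Psi_i$ on the polynomials in $Z_i$ of degree at most $p$, pooling both arms. Denote the least squares fitted values by $\hat g_{ij}$, and set
$$
\hat R_{Cj}=\sum_{i\in C}(\hat\Psi_i-\hat g_{ij}),\qquad
\hat\Omega_j=\frac1n\sum_{C\in\mathcal C_j}\hat R_{Cj}\hat R_{Cj}^\top+\frac1n\sum_{i=1}^{2n}\hat g_{ij}\hat g_{ij}^\top .
$$
Let $\hat\jmath$ minimize $\operatorname{tr}\hat\Omega_j$ over $\mathcal J_n$. With independent standard normal multipliers $\eta_C$ and $\tilde\eta_i$, define
$$
S_n^*=\frac1{\sqrt n}\sum_{C\in\mathcal C_{\hat\jmath}}\eta_C\hat R_{C\hat\jmath}+\frac1{\sqrt n}\sum_{i=1}^{2n}\tilde\eta_i\,\hat g_{i\hat\jmath}. \tag{4.1}
$$
Residuals in a block share one multiplier, while each fitted value has its own. As in JLPZ, the bootstrap estimator is a difference of order statistics:
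$$
\hat q^*(\tau)=\hat F_1^{-1}\big(\tau+S^*_{n,1,\tau}/\sqrt n\big)-\hat F_0^{-1}\big(\tau+S^*_{n,0,\tau}/\sqrt n\big). \tag{4.2}
$$
Arguments outside $[1/n,1]$ are moved to the nearest endpoint. Let $c^*(\tau)$ be the $1-\alpha$ quantile of $|\hat q^*(\tau)-\hat q(\tau)|$ given the data.

**Theorem 4.1.** *Suppose Assumptions 1 and 2 hold with $s\le p+1$, and let $\hat\Sigma=D\hat\Omega_{\hat\jmath}D^\top$. The bounded Lipschitz distance between the law of $\sqrt n(\hat q^*-\hat q)$ given the data and $\mathcal N(0,\hat\Sigma)$ is $o_p(1)$. Moreover:*

*(i) For all $d$ and $k$, $\hat\Sigma=O_p(1)$ and $\hat\Sigma\succeq\Sigma-o_p(1)I$. The interval $\hat q(\tau)\pm c^*(\tau)$ has asymptotic coverage at least $1-\alpha$.*

*(ii) If $d-k<2s$, then $\hat\Sigma=\Sigma+o_p(1)$ and the coverage tends to $1-\alpha$. More generally, this holds whenever*
$$
\mathbb E\,\frac1n\sum_{\{i,i'\}\in\pi}\|Z_i-Z_{i'}\|=O(n^{-\gamma_0})\quad\text{for some }\gamma_0>\frac1{k+2s}. \tag{4.3}
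$$

We make three comments. First, the procedure does not use $W$, $\pi$, $d$, $s$, or the matching algorithm, and it estimates no density. The degree $p$ does not affect validity, since a smoother trend can be treated as having smoothness $p+1$.

Second, a single released covariate suffices for exact inference if $s>(d-1)/2$. By comparison, the sieve conditions for the IPW bootstrap of JLPZ call for all $d$ covariates and more than $3d/2$ derivatives of $m$.

Third, condition (4.3) involves only the released covariates. It can hold for large $d$ when the experimenter matched on $Z$ more tightly than on $W$.

### 4.2 The Cost of the Missing Covariates

We now ask whether any other method does better. Let $\mathcal G=\{1/2\}$, so that $\Sigma$ is a scalar. With full information, the intervals of JLPZ have asymptotic length $2z_\alpha\sqrt{\Sigma/n}$.

Call $\rho$ *attainable* if, for every $L$, there are possibly randomized intervals $CI_n$ based on the released data such that, along every sequence in $\mathcal M_n(s,L)$,
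$$
\liminf_n\mathbb P\big(q(1/2)\in CI_n\big)\ge1-\alpha
\qquad\text{and}\qquad
\mathbb P\big(|CI_n|>2\rho z_\alpha\sqrt{\Sigma/n}\big)\to0 .
$$
The intervals need not be centered at $\hat q$. Let $\rho^*$ be the infimum of the attainable values, with $\inf\emptyset=\infty$.

**Theorem 4.2.** *For $s\ge1$ and $1\le k\le d$, the value of $\rho^*$ is as follows.*

| | $d-k<2s$ | $d-k\ge2s$ |
|---|:---:|:---:|
| Pair identities known | $1$ | $\sqrt2$ |
| Pair identities unknown | $1$ | $\infty$ |

Three features of this result deserve mention. First, pair identities do not move the threshold, but they bound the loss beyond it. The factor $\sqrt2$ is achieved by giving one multiplier to each pair. This procedure has the same limit as the naive bootstrap of the pairs, which JLPZ show to be conservative. Beyond the threshold, its worst-case length ratio cannot be improved.

Second, the lower bounds use a uniformly distributed $Z$, a bounded density for $X$, and a matching algorithm that may be disclosed to the analyst. That algorithm is constructed for the proof. The theorem therefore concerns the class of designs in Assumption 1, and does not assert impossibility for each particular algorithm.

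Third, the logarithm in $\delta_n$ is needed only when $d-k=2s$. In all other cases the proof applies with $\delta_n=n^{-1/d}$.

## 5 Computation and Guidance for Practitioners

The bootstrap has three steps.

1. Compute the sample quantiles and the scores $\hat\Psi_i$.
2. For each of the $O(\log n)$ levels, run the regressions and compute $\operatorname{tr}\hat\Omega_j$. Keep the minimizing level.
3. Repeatedly draw (4.1) and evaluate (4.2). The regressions are not rerun.

These guarantees are asymptotic. Regression residuals and minimization over levels both bias the variance downward in finite samples, and we have not assessed this bias by simulation.

An experimenter who cannot publish some covariates can avoid the loss in Theorem 4.2 by releasing the pairs in an order that places similar pairs next to each other. The gradient bootstrap of JLPZ then needs no covariates.

## 6 Conclusion

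The precision gained by matching on an unreleased covariate can be learned from local fluctuations of the released data. For $s\ge1$, this gives uniformly valid intervals of full-information length for the median effect exactly when fewer than $2s$ matching covariates are missing.

Two questions remain. One is whether a specific algorithm, such as optimal Mahalanobis matching, has a more favorable threshold. The other is the extension of Theorem 4.1 from a finite grid to a continuum of quantile indexes.

## Appendix A. Proof of Lemma 3.1

In conditioning statements, $X$, $Z$, and $A$ denote the full samples. Decompose
$$
\Psi_i=g_i+v_i+\varepsilon_i+\omega_i,
$$
where
$$
g_i=\frac{\mu(Z_i)}2,\qquad v_i=\frac{m(X_i)-\mu(Z_i)}2,\qquad
\omega_i=\Big(A_i-\frac12\Big)\begin{pmatrix}m_1(X_i)\\-m_0(X_i)\end{pmatrix},
$$
and $\varepsilon_i=\Psi_i-\mathbb E(\Psi_i\mid X,\pi,A)$. All four terms are bounded, and they have the following properties.

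- **(F1)** Given $(X,\pi,A)$, the $\varepsilon_i$ are independent and centered.
- **(F2)** Given $Z$, the $v_i$ are independent and centered.
- **(F3)** Given $(X,\pi)$, the $\omega_i$ are centered and independent across pairs. Within a pair, $\|\omega_i+\omega_{i'}\|\lesssim\|X_i-X_{i'}\|$.

An average of bounded functions of $X_i$ weighted by $A_i-1/2$ has mean zero and variance $O(1/n)$. Together with the law of large numbers, this gives
$$
\frac1n\sum_i\mathrm{Var}(\varepsilon_i\mid X,\pi,A)=\Omega_\varepsilon+o_p(1). \tag{A.1}
$$
By (F3) and Assumption 1(iii), $n^{-1/2}\sum_i\omega_i=o_p(1)$. Pass to a subsequence along which $\Omega_\varepsilon$ and $\Omega$ converge. Apply the Lindeberg theorem conditionally to $n^{-1/2}\sum_i\varepsilon_i$ and unconditionally to $n^{-1/2}\sum_i m(X_i)/2$. The second sum is a function of $X$, so the two limits are independent. This proves the first claim.

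Fix $t>0$, and let $I_i$ indicate that $q_a(\tau)<Y_i(a)\le q_a(\tau)+t/\sqrt n$. Given the potential outcomes, $X$, and $\pi$, the sum $n^{-1/2}\sum_i(A_i-1/2)I_i$ is centered with variance $\lesssim n^{-1}\sum_iI_i=o_p(1)$. By Assumption 2(i), $(2\sqrt n)^{-1}\sum_iI_i=tf_a(q_a(\tau))+o_p(1)$. Negative $t$ is treated in the same way. Hence
$$
\sqrt n\big\{\hat F_a(q_a(\tau)+t/\sqrt n)-\tau\big\}=-S_{n,a,\tau}+tf_a(q_a(\tau))+o_p(1).
$$
Monotonicity in $t$ makes this expansion uniform on compact sets, and inverting it proves the second claim. ∎

## Appendix B. Proof of Theorem 4.1

The proof has five steps. Step (1) bounds the estimation errors, and Step (2) analyzes the block totals of the noise. Step (3) shows that no level underestimates $\Omega$. Step (4) exhibits a good level, and Step (5) passes from the score to the estimator.

Symbols without the index $i$ denote matrices with one row per unit, and $\|\cdot\|$ is the Frobenius norm. Put $u=v+\varepsilon+\omega$ and $\Delta=\hat\Psi-\Psi$. Let $\Pi_j$ be the projection that produces the fitted values at level $j$. Let $B_j$ map a vector in $\mathbb R^{2n}$ to its totals over the cubes of $\mathcal C_j$, divided by $\sqrt n$. Then
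$$
\hat\Omega_j=R_j^\top R_j+n^{-1}\hat\Psi^\top\Pi_j\hat\Psi,\qquad R_j=B_j(I-\Pi_j)\hat\Psi .
$$

Let $N_C$ be the number of units in $C$. The density of $Z$ is bounded and $n2^{-kj}\ge\log n$. By Chernoff's inequality and a union bound, with probability tending to one, $N_C\le12Ln2^{-kj}$ for all $j\in\mathcal J_n$ and $C\in\mathcal C_j$. We work on this event, which depends only on $Z$. With $t_j=2^{-k\sqrt j}$,
$$
\|B_j\|_{op}^2\lesssim2^{-kj}\le t_j,\qquad \operatorname{rank}\Pi_j\lesssim2^{kj}t_j,\qquad n^{-1/2}\lesssim t_j. \tag{B.1}
$$
Call an array *negligible* if its largest norm over $j\in\mathcal J_n$ is $o_p(1)$. Since $\sum_{j\in\mathcal J_n}t_j\to0$, an array is negligible if its second moment given $Z$ is $\lesssim t_j$. By (F1)–(F3), any matrix $H$ depending only on $Z$ satisfies
$$
\mathbb E(\|Hu\|^2\mid Z)\lesssim\|H\|^2. \tag{B.2}
$$
The same bound holds for each of $v$, $\varepsilon$, and $\omega$.

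**Step (1).** By Lemma 3.1, we may restrict attention to the event that all $|\hat q_a(\tau)-q_a(\tau)|\le M/\sqrt n$, for a large fixed $M$. On this event $\|\Delta_i\|\lesssim I_i$, where $I_i$ indicates that $|Y_i(a)-q_a(\tau)|\le M/\sqrt n$ for some $a$ and $\tau$. Therefore
$$
\|B_j\Delta\|^2\lesssim\frac1n\sum_C\Big(\sum_{i\in C}I_i\Big)^2,\qquad
\|\Pi_j\Delta\|^2\lesssim\sum_{i,l}|(\Pi_j)_{il}|I_iI_l .
$$
Given $Z$, the $I_i$ are independent with means $\lesssim n^{-1/2}$. The first bound has conditional mean $\lesssim n^{-1/2}+2^{-kj}$. The matrix $\Pi_j$ is block diagonal with blocks of bounded rank, so the Cauchy–Schwarz inequality gives $\sum_{i,l}|(\Pi_j)_{il}|\lesssim n$. The second bound thus has conditional mean $\lesssim\operatorname{rank}\Pi_j$. By (B.2), so does $\|\Pi_ju\|^2$.

By (B.1), the arrays $B_j\Delta$, $B_j\Pi_j(u+\Delta)$, and $n^{-1/2}\Pi_j(u+\Delta)$ are negligible. Taylor's theorem gives $\|(I-\Pi_j)g\|^2\lesssim n2^{-2sj'}$, and $\min_{j\in\mathcal J_n} j'\to\infty$. Hence, uniformly in $j$,
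$$
n^{-1}\hat\Psi^\top\Pi_j\hat\Psi=\tfrac12\mathbb E\mu\mu^\top+o_p(1),\qquad
\|R_j-B_ju-T_j\|=o_p(1), \tag{B.3}
$$
where $T_j=B_j(I-\Pi_j)g$ depends only on $Z$ and satisfies $\|T_j\|^2\lesssim n2^{-kj-2sj'}$.

**Step (2).** Let $\Omega_0=\Omega-\frac12\mathbb E\mu\mu^\top$, which equals $\Omega_\varepsilon+\frac12\mathbb E(m-\mu)(m-\mu)^\top$. We claim that, uniformly in $j$,
$$
(B_ju)^\top B_ju=\Omega_0+(B_j\omega)^\top B_j\omega+o_p(1). \tag{B.4}
$$
Let a subscript $C$ denote a block total. The left side is $n^{-1}\sum_Cu_Cu_C^\top$, and we expand it.

- By (F1), $n^{-1}\sum_C\varepsilon_C\varepsilon_C^\top$ has conditional mean equal to the left side of (A.1), which does not depend on $j$. Its entries have conditional variance $\lesssim n^{-2}\sum_CN_C^2$.
- By (F2), $n^{-1}\sum_Cv_Cv_C^\top$ has conditional mean $n^{-1}\sum_i\mathrm{Var}(v_i\mid Z)=\frac12\mathbb E(m-\mu)(m-\mu)^\top+o_p(1)$. The same variance bound holds.
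- By (F1), $n^{-1}\sum_C\varepsilon_C(v_C+\omega_C)^\top$ has second moment $\lesssim n^{-2}\sum_CN_C\|v_C+\omega_C\|^2$ given $(X,\pi,A)$.
- By (F3), $n^{-1}\sum_Cv_C\omega_C^\top$ has second moment $\lesssim n^{-2}\sum_CN_C\|v_C\|^2$ given $(X,\pi)$.

By (B.2), the last two bounds have means $\lesssim n^{-2}\sum_CN_C^2$ given $Z$. Since $n^{-2}\sum_CN_C^2\lesssim2^{-kj}$, all four errors are negligible, and (B.4) follows.

**Step (3).** The matrix $T_j$ may be large, so we project it out. Let $P_j$ be the projection onto its column space. This projection depends only on $Z$ and has rank at most $2|\mathcal G|$. Thus $P_jB_ju$ is negligible by (B.1) and (B.2). Uniformly over $j$ and unit vectors $x$, (B.3) and (B.4) give
$$
\|R_jx\|\ge\|(I-P_j)R_jx\|\ge\|B_jux\|-o_p(1)\ge(x^\top\Omega_0x)^{1/2}-o_p(1).
$$
Combining this with the first part of (B.3) yields
$$
\hat\Omega_{\hat\jmath}\succeq\Omega-o_p(1)I. \tag{B.5}
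$$

**Step (4).** Choose $\gamma\in(1/(k+2s),1/k)$ and a level $j\in\mathcal J_n$ with $h=2^{-j}\asymp n^{-\gamma}$. Then $\|T_j\|^2\le n^{1-\gamma(k+2s)+o(1)}\to0$. By (F3),
$$
\mathbb E(\|B_j\omega\|^2\mid X,\pi)\lesssim\frac1n\sum_{\{i,i'\}\in\pi}\Big(\|X_i-X_{i'}\|^2+1\{i,i'\text{ lie in different cubes}\}\Big). \tag{B.6}
$$
The right side is bounded, so $\operatorname{tr}\hat\Omega_{\hat\jmath}\le\operatorname{tr}\hat\Omega_j=O_p(1)$.

Now assume (4.3), which follows from Assumption 1(iii) when $d<k+2s$, and take $\gamma<\gamma_0$. For any $\eta>0$, a pair is split only if $\|Z_i-Z_{i'}\|>\eta h$ or $Z_i$ is within $\eta h$ of a face of its cube. The expected fraction of split pairs is therefore $\lesssim n^{\gamma-\gamma_0}/\eta+\eta$. Hence (B.6) is $o_p(1)$, and $\hat\Omega_j=\Omega+o_p(1)$. It follows that $\operatorname{tr}(\hat\Omega_{\hat\jmath}-\Omega)\le o_p(1)$. With (B.5), this forces $\hat\Omega_{\hat\jmath}=\Omega+o_p(1)$.

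**Step (5).** Given the data, $S_n^*\sim\mathcal N(0,\hat\Omega_{\hat\jmath})$, so $S_n^*=O_p(1)$. Lemma 3.1 gives $\sqrt n(\hat q^*-\hat q)=DS_n^*+o_p(1)$. By Markov's inequality, the remainder also vanishes conditionally, in probability. This proves the normal approximation. By (B.5) and Assumption 2(iv),
$$
\sqrt n\,c^*(\tau)=z_\alpha\hat\Sigma(\tau,\tau)^{1/2}+o_p(1).
$$
The coverage statements now follow from Lemma 3.1. ∎

## Appendix C. Proof of Theorem 4.2

Step (1) proves the upper bounds. For $d-k\ge2s$, Steps (2) and (3) construct populations and a design. Step (4) shows that the analyst cannot tell whether $W$ predicts the outcomes. Step (5) converts this into the lower bounds.

**Step (1).** If $d-k<2s$, Theorem 4.1 with $p\ge s-1$ shows that every $\rho>1$ is attainable.

If $\pi$ is known, use (4.2) with $S_n^*\sim\mathcal N(0,\hat\Omega^{\rm pair})$, where
$$
\hat\Omega^{\rm pair}=\frac1n\sum_{\{i,i'\}\in\pi}(\hat\Psi_i+\hat\Psi_{i'})(\hat\Psi_i+\hat\Psi_{i'})^\top .
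$$
Only $O_p(\sqrt n)$ of the $\hat\Psi_i$ differ from $\Psi_i$, so the hats can be removed. Given $(X,\pi,A)$, the bounded vectors $\Psi_i+\Psi_{i'}$ are independent. Their means are within $O(\|X_i-X_{i'}\|)$ of both $m(X_i)$ and $m(X_{i'})$. By (A.1),
$$
\hat\Omega^{\rm pair}=\Omega_\varepsilon+\mathbb Emm^\top+o_p(1).
$$
The leading matrix lies between $\Omega$ and $2\Omega$. The argument in Step (5) of Appendix B then shows that every $\rho>\sqrt2$ is attainable.

**Step (2).** Assume $d-k\ge2s$. Fix $\kappa\in(0,1)$, $\Lambda>0$, $\sigma_1=1$, $\sigma_0>0$, and $b_1,b_0\in[0,1]$. For a sufficiently large constant $B$, put
$$
h=\frac1{\lceil1/\delta_n\rceil},\qquad N_0=nh^k,\qquad r=B\sqrt{\frac{\log n}{N_0}},\qquad N=\lceil\kappa N_0(1+r)\rceil .
$$
Since $N_0\asymp h^{-(d-k)}\log n$,
$$
r\lesssim h^s\le h,\qquad N_0^{-1/(d-k)}\lesssim h. \tag{C.1}
$$
Partition $[0,1]^k$ into $n/N_0$ cubes of side $h$. Fix a smooth function $\chi$ with values in $[0,1]$, compact support in $(0,1)^k$, and integral $\kappa$. Let $\chi_C$ be its copy rescaled to the cube $C$.

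A population is specified by numbers $\theta_C,\beta_{1C},\beta_{0C}\in[-2r,2r]$. Let $Z$ be uniform. Given $Z=z\in C$, draw a type $\xi\in\{-1,0,1\}$ with
$$
\mathbb P(\xi=\pm1\mid Z=z)=\chi_C(z)(1\pm\theta_C)/2 .
$$
Call a unit *active* if $\xi\ne0$. Let $V$ be independent and uniform on $[0,1]^{d-k}$, and set $W=\{2(\xi+1)\mathbf 1+V\}/5$. The three types occupy separated cubes, so $W$ determines $\xi$ and $V$.

Given $X$, draw independent signs $U(1),U(0)\in\{-1,1\}$ with
$$
\mathbb E(U(a)\mid X)=b_a\xi+\beta_{aC}|\xi| .
$$
These means lie in $[-1,1]$ in every case used below. Set $Y(a)=\sigma_a\{\Lambda U(a)+G_a\}$, where the $G_a$ are independent standard normal variables. Then
$$
\mathbb P(Y(a)\le\sigma_ay\mid X)=\frac{\Phi(y+\Lambda)+\Phi(y-\Lambda)}2-\mathbb E(U(a)\mid X)\,\frac{\Phi(y+\Lambda)-\Phi(y-\Lambda)}2 . \tag{C.2}
$$

We verify Assumption 2. Since $\mathbb EU(a)=O(r)$, the medians tend to zero and $f_a(q_a)\to\phi(\Lambda)/\sigma_a$. The conditional densities are normal mixtures, so (i) holds. Active units in different cubes are at distance $\gtrsim h$, and the $\beta_{aC}$ are $O(h)$. Hence $\mathbb E(U(a)\mid X)$ is Lipschitz on the support of $X$, which gives (ii). The trend is an affine function, with bounded coefficients, of
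$$
\sum_C\chi_C(z)(b_a\theta_C+\beta_{aC}).
$$
This sum has Hölder norm $\lesssim rh^{-s}\lesssim1$, which gives (iii).

Finally, let $\vartheta=2\Phi(\Lambda)-1$. By (C.2), $m_a(X)=\vartheta b_a\xi/2+o(1)$, and $\mathbb E\xi^2=\kappa$. Thus (3.1) gives, uniformly over the parameters,
$$
\Sigma\to\Sigma_\infty=\frac{1+\sigma_0^2-\kappa\vartheta^2(b_1+\sigma_0b_0)^2/2}{4\phi(\Lambda)^2}>0. \tag{C.3}
$$
Assumption 2 therefore holds for large $n$ with a fixed $L$.

**Step (3).** The design is based on the following *twin experiment*. Draw $N$ independent fair signs and give each to two individuals, called twins. Put the $2N$ individuals in uniformly random order and retain the first $\ell$. This produces $\ell$ signs and a partial matching $M$ that joins the retained twins. Call the unmatched positions *singles*. There are at most $2N-\ell$ of them.

If $2N-\ell\ge2$, every sign vector has positive probability. Given the signs and the set of singles, $M$ is uniform over the matchings of the remaining positions that join equal signs.

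Let $\ell_C$ be the number of active units in $C$. Let $\mathcal E$ be the event that every cube has $|\ell_C-2\kappa N_0|\le\kappa N_0r$ and at least $(1-\kappa)N_0$ inactive units. For large $B$, Chernoff's inequality gives $\mathbb P(\mathcal E^c)\lesssim1/n$. On $\mathcal E$,
$$
\kappa N_0r\le2N-\ell_C\le3\kappa N_0r+2. \tag{C.4}
$$
Outside $\mathcal E$, use any fixed pairing. On $\mathcal E$, proceed independently in each cube as follows.

1. If the cube contains an odd number of units, set aside a random inactive unit.
2. List the active units by index. Draw a set of singles from its conditional law in the twin experiment, given that the signs equal the observed types.
3. Within each type, pair the remaining active units by a shortest matching of their $V_i$.
4. Pair the singles with distinct, randomly chosen inactive units. Pair the remaining inactive units by a shortest matching of their $V_i$.

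Break ties at random, and pair the units set aside at random across cubes. This algorithm does not depend on $\theta_C$, $\beta_{aC}$, or $b_a$.

The $V_i$ are i.i.d. and independent of $(Z,\xi)$ and of the potential outcomes. After they are integrated out, each shortest matching is uniformly distributed. Consequently, the partial matching of the active units has exactly the conditional law of $M$ given the signs.

We next check Assumption 1(iii). Partners in the same cube have $\|Z_i-Z_{i'}\|\lesssim h$. By (C.4), the fraction of pairs containing a single or a unit set aside is $\lesssim r+1/N_0$. The other pairs come from at most $3n/N_0$ shortest matchings. A shortest matching of $l$ points in $[0,1]^{d-k}$ has length $\lesssim l^{1-1/(d-k)}$. By concavity, their total length is $\lesssim nN_0^{-1/(d-k)}$. By (C.1), the expected average distance is $\lesssim h\le\delta_n$.

**Step (4).** Draw the $\theta_C$ independently from the law $\nu$ of Lemma D.1. We compare a *predictive* family of populations with a *reference* family in which $b_1=b_0=0$.

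Reveal to the analyst the indicators $|\xi_i|$ and the signs $U_i=U_i(A_i)$. This can only add information, since $Y_i$ is generated from $(U_i,A_i)$ by a fixed rule. The law of $(Z,|\xi|)$ does not depend on the parameters. Condition on these variables and on $\mathcal E$.

In both families, replace the active types in each cube by the signs from an independent twin experiment. By Lemma D.1 and (C.4), this changes the law of the data by
$$
\lesssim\frac n{N_0}\,N\big\{(1+r^2)^{-N}+2^{-\kappa N_0r/2}\big\}
$$
in total variation. The bound tends to zero for large $B$, because $Nr^2\ge\kappa B^2\log n$. After the replacement, the active types and their partial matching jointly follow the twin experiment. The law of $(Z,|\xi|,\pi,A)$ is the same in both families.

*Pair identities known.* For the predictive family take $b_1=1$ and $b_0=0$. Set all $\beta_{aC}=0$ in both families.

Given $(\pi,A)$, the twin pairs and the singles carry independent fair signs. Only one member of each twin pair is treated. Hence the treated active units, for which $U_i=\xi_i$ in the predictive family, have independent fair signs. All other $U_i$ are independent fair signs by construction. In the reference family every $U_i$ is an independent fair sign. After the replacement, the two laws of the data, including $\pi$, are therefore identical.

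*Pair identities unknown.* Fix $b\in(0,1)$, and let $\nu_1,\nu_2$ be the laws in Lemma D.2. For the predictive family take $b_1=b_0=b$ and $\beta_{1C}=-\beta_{0C}\sim\nu_1$. For the reference family take $(\beta_{1C},\beta_{0C})\sim\nu_2$. These draws are independent across cubes and independent of the $\theta_C$.

Each single has its own inactive partner, so the singles receive independent treatment assignments. The active units are thus assigned as if one member of each of the $N$ twin pairs had been treated at random before shuffling. Given the assignments of the retained positions, the treated types and the control types are two independent ordered samples, without replacement, from the same $N$ fair signs.

The assignments of inactive units do not alter this conditional law. A unit set aside is assigned independently of all active units. Among the other units of a cube, exactly half are treated. The number of treated inactive units is therefore fixed by the active assignments, and by symmetry they form a uniformly random subset of that size. Their signs $U_i$ are independent and fair in both families.

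Lemma D.2 now applies independently in each cube. After the replacement, the two laws of the data differ by $\lesssim ne^{-cNr^2}$ in total variation, which tends to zero for large $B$.

In both cases, then, the total variation distance between the predictive mixture and the reference mixture tends to zero.

**Step (5).** Suppose $\rho$ is attainable, and fix $\bar\ell>2\rho z_\alpha\sqrt{\Sigma_\infty}$, with $\Sigma_\infty$ taken from the predictive family. Then $\sqrt n|CI_n|\le\bar\ell$ with probability tending to one, uniformly over that family. By Step (4), the same holds under the reference mixture. It therefore holds along some sequence $\mathbb P_0$ of reference populations.

Define $\mathbb P_t$ by adding $t/\sqrt n$ to $\mathbb E(U(1)\mid X)$. For each fixed $t$, these models eventually lie in $\mathcal M_n(s,L)$, with $L$ independent of $t$. By (C.2) and the implicit function theorem, the median effect moves by $(t\lambda+o(1))/\sqrt n$, where $\lambda=\vartheta/\{2\phi(\Lambda)\}$.

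Write $\beta_i=\mathbb E_0(U_i(1)\mid X_i)=O(r)$. The likelihood ratio of $(X,\pi,A,U,Y)$ is
$$
\mathcal L_t=\prod_{i:A_i=1}\Big(1+\frac t{\sqrt n}\frac{U_i}{1+\beta_iU_i}\Big)=\exp\{tH_n-t^2/2+o_p(1)\},
$$
where $H_n=n^{-1/2}\sum_{i:A_i=1}U_i/(1+\beta_iU_i)$. Under $\mathbb P_0$, the summands are conditionally independent and centered, with variances $1/(1-\beta_i^2)$. Hence $H_n$ is asymptotically standard normal and $\mathbb E_0\mathcal L_t^2$ is bounded. In particular, the length bound also holds under each $\mathbb P_t$.

Fix $t>\bar\ell/\lambda$ and an integer $J$. For $j=0,\dots,J$, let $E_j$ be the event that $\sqrt n|CI_n|\le\bar\ell$ and $CI_n$ contains the median effect of $\mathbb P_{jt}$. These events are disjoint for large $n$. By coverage and uniform integrability,
$$
(J+1)(1-\alpha)\le\liminf_n\sum_{j=0}^J\mathbb P_{jt}(E_j)\le\lim_n\mathbb E_0\max_j\mathcal L_{jt}
=\int\max_j\phi(x-jt)\,dx=1+J\{2\Phi(t/2)-1\}.
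$$
Letting $J\to\infty$ gives $t\ge2z_\alpha$. Since $t$ and $\bar\ell$ can be taken arbitrarily close to their lower limits, (C.3) yields
$$
\rho^2\ge\frac{\lambda^2}{\Sigma_\infty}=\frac{\vartheta^2}{1+\sigma_0^2-\kappa\vartheta^2(b_1+\sigma_0b_0)^2/2}. \tag{C.5}
$$

With pair identities known, $(b_1,b_0)=(1,0)$. Letting $\kappa,\vartheta\to1$ and $\sigma_0\to0$ gives $\rho^2\ge2$.

With pair identities unknown, take $\sigma_0=1$. The bound becomes $\vartheta^2/\{2(1-\kappa\vartheta^2b^2)\}$, which diverges as $\kappa,\vartheta,b\to1$. No finite $\rho$ is attainable.

Finally, for any $d$ and $k$, let $X$ be uniform, use a shortest matching, and let the $U(a)$ be fair signs independent of $X$. The argument of this step applies directly with that model as $\mathbb P_0$. It gives (C.5) with $b_1=b_0=0$, and hence $\rho\ge1$. ∎

## Appendix D. Technical Lemmas

For $w\in\mathbb C$, let $F_\ell(w)$ be the function on $\{-1,1\}^\ell$ whose value at $u$ is $\prod_i(1+u_iw)/2$. For $w\in[-1,1]$, this is the law of $\ell$ independent signs with mean $w$. In general,
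$$
\|F_\ell(w)\|_1=\mathfrak n(w)^\ell,\qquad \mathfrak n(w)=\frac{|1+w|+|1-w|}2 .
$$
The function $\mathfrak n$ is convex, equals one on $[-1,1]$, and satisfies $1\le\mathfrak n(w)\le(1+|w|^2)^{1/2}$.

A function on $\{-1,1\}^\ell$ is determined by the integrals of products of distinct coordinates against it. Against $F_\ell(w)$, a product of $j$ coordinates has integral $w^j$. The moment formulas used below are classical beta and gamma integrals.

**Lemma D.1.** *Let $0<r\le1$. There is a law $\nu$ on $[-r,r]$, depending only on $N$ and $r$, with the following property. For every $\ell\le2N$, the total variation distance between the law of the signs in the twin experiment and $\int F_\ell(\theta)\,\nu(d\theta)$ is*
$$
\lesssim N\big\{(1+r^2)^{-N}+2^{\ell/2-N}\big\}.
$$

*Proof.* The mean of a product of signs is the probability that their positions form a union of twin pairs. This is zero for an odd number of positions. For $2j$ positions it equals $\prod_{i=1}^j(2i-1)/(2N+1-2i)$.

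Let $\theta^\circ$ have density $c_N(1+x^2)^{-N-1}$ on $\mathbb R$. Here $c_N\le N$, because $c_1\le1$ and $c_{N+1}/c_N=(N+1)/(N+1/2)$. The odd moments of $\theta^\circ$ of order below $2N$ vanish. For $j\le N$,
$$
\mathbb E(\theta^\circ)^{2j}=\frac{\mathrm{Beta}(j+\frac12,N+\frac12-j)}{\mathrm{Beta}(\frac12,N+\frac12)}=\prod_{i=1}^j\frac{2i-1}{2N+1-2i}.
$$
Thus the law of the signs is exactly $\mathbb EF_\ell(\theta^\circ)$.

Let $\nu$ be the law of $\theta^\circ1\{|\theta^\circ|\le r\}$. The $L^1$ error from this truncation is at most $2\mathbb E[\mathfrak n(\theta^\circ)^\ell1\{|\theta^\circ|>r\}]$. The quantity $\mathfrak n(x)^\ell(1+x^2)^{-N}$ is at most $(1+r^2)^{-N}$ when $r<|x|\le1$, and at most $2^{\ell/2-N}$ when $|x|>1$. Integrating against $c_N(1+x^2)^{-1}$ gives the bound. ∎

**Lemma D.2.** *Let $0<b<1$ and $0<r\le(1-b)/2$. There are laws $\nu_1$ on $[-r,r]$ and $\nu_2$ on $[-2r,2r]^2$, depending only on $N$, $r$, and $b$, with the following property.*

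*From $N$ independent fair signs, take two independent ordered samples without replacement, of sizes $\ell_1,\ell_0\le N$. Draw $\beta\sim\nu_1$ independently. Replace each sampled sign $\xi$, independently, by a sign with mean $b\xi+\beta$ in the first sample and $b\xi-\beta$ in the second. The total variation distance between the resulting law and*
$$
\int F_{\ell_1}(\beta_1)\otimes F_{\ell_0}(\beta_0)\,\nu_2(d\beta_1,d\beta_0)
$$
*is $\lesssim e^{-cNr^2}$. Both $c>0$ and the implied constant depend only on $b$.*

*Proof.* Write $F(w_1,w_0)=F_{\ell_1}(w_1)\otimes F_{\ell_0}(w_0)$. Then
$$
\|F(w_1,w_0)\|_1\le\exp\{N(|w_1|^2+|w_0|^2)/2\}. \tag{D.1}
$$
Let $\beta^\circ\sim\mathcal N(0,b/(2N))$, and let $\nu_1$ be the law of $\beta=\beta^\circ1\{|\beta^\circ|\le r\}$. Independently, let $\Gamma\sim\mathrm{Gamma}(N+1,1)$. Given $\Gamma$, let $\zeta\in\mathbb C$ have independent $\mathcal N(0,1/(2\Gamma))$ real and imaginary parts. Then $|\zeta|^2$ has density $(N+1)(1+x)^{-N-2}$ on $(0,\infty)$, and
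$$
\mathbb E\,\zeta^j\bar\zeta^{\,l}=1\{j=l\}\Big/\binom Nj,\qquad j,l\le N.
$$
The right side is the probability that $j$ given entries of the first sample and $l$ given entries of the second come from the same set of original signs. It is therefore the mean of their product. Expanding products shows that the law in the lemma is exactly
$$
\mathbb E\,F(b\zeta+\beta,\ b\bar\zeta-\beta).
$$
We turn this complex mixture into a real one in three stages.

First, we discard the event $\{\Gamma<bN\}$, whose probability is at most $e^{-2c'N}$ for some $c'>0$. Since $|\beta|\le1-b$, convexity of $\mathfrak n$ and concavity of the square root give
$$
\mathfrak n(b\zeta\pm\beta)\le b\,\mathfrak n(\zeta)+1-b\le(1+b|\zeta|^2)^{1/2}.
$$
The integrand thus has norm at most $(1+b|\zeta|^2)^N$. Splitting according to whether $|\zeta|^2\le c'$, we find that the discarded part has norm at most
$$
e^{-c'N}+(N+1)\Big(\frac{1+bc'}{1+c'}\Big)^N\lesssim e^{-cN}.
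$$

Second, on $\{\Gamma\ge bN\}$ we replace $\beta$ by $\beta^\circ$. If $G$ is centered normal with variance at most $b/(2N)$ and $(1+c)b<1$, then $\mathbb Ee^{(1+c)NG^2}\le\{1-(1+c)b\}^{-1/2}$. Hence
$$
\mathbb Ee^{NG^2}\lesssim1,\qquad\mathbb E\big[e^{NG^2}1\{|G|>r\}\big]\lesssim e^{-cNr^2}. \tag{D.2}
$$
Given $\Gamma\ge bN$, the variables $b\operatorname{Re}\zeta$, $b\operatorname{Im}\zeta$, and $\beta^\circ$ are independent normal variables of this kind. By (D.1), the integrands before and after the replacement both have norm at most $\exp\{Nb^2|\zeta|^2+N(\beta^\circ)^2\}$. They differ only when $|\beta^\circ|>r$, so the error is $\lesssim e^{-cNr^2}$.

Third, condition on a value $\Gamma\ge bN$. Let $G=b\operatorname{Re}\zeta$, and let $G'$ be an independent centered normal variable with variance $b/(2N)-b^2/(2\Gamma)\ge0$. The variables $\beta^\circ+\mathrm i\,b\operatorname{Im}\zeta$ and $G'$ have the same moment generating function. Because $F$ is a polynomial,
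$$
\mathbb E\big[F(b\zeta+\beta^\circ,b\bar\zeta-\beta^\circ)\mid\Gamma\big]=\mathbb E\big[F(G+G',G-G')\mid\Gamma\big].
$$
Let $\nu_2$ be the law of the vector that equals $(G+G',G-G')$ when $\Gamma\ge bN$ and $|G|,|G'|\le r$, and equals zero otherwise. By (D.1), $\|F(G+G',G-G')\|_1\le\exp\{NG^2+NG'^2\}$. By (D.2) and the bound on $\mathbb P(\Gamma<bN)$, this last truncation also costs $\lesssim e^{-cNr^2}$. ∎
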